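# A Sharp Boundary for the Significance of Overlapping Spherical Clusters When 1 ≪ p ≪ n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a $K$-cluster description of $n$ observations in $p$ dimensions can be rejected in favor of a finer one. A p-value is constructed for the hypothesis of at most $K$ spherically symmetric clusters. It is valid for every $n$ and $p$, whatever the centers, overlap and radial laws. Its power is determined as $p\to\infty$ with $p/n\to0$, for a fixed configuration of normal scale mixtures that break into nearby subclusters with the same radial laws, under a moment condition on the inverse scale. One explicit index decides the outcome. When the index exceeds one, the p-value tends to zero. When it is below one, every test with vanishing level has vanishing average power, even if it knows the null distribution. For a Gaussian cluster with a small satellite, the boundary equals the covariance threshold exactly when the satellite is within $\sqrt2$ standard deviations. The test is not computationally efficient.

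**Keywords:** contiguity, detection boundary, distribution-free test, number of clusters, overlap, spherical symmetry

## 1. INTRODUCTION

A clustering algorithm returns as many groups as it is asked for, so its user needs to know whether the last few are real. McLachlan (1987) approached this question by bootstrapping a likelihood ratio, and Liu et al. (2008) by simulating from a fitted Gaussian. Chakravarti et al. (2019) and Nguyen et al. (2021) used sample splitting with parametric mixtures. Vogt and Schmid (2017) obtained error control in a model of spherical clusters. Unknown radial laws have recently been allowed in estimation and cluster selection (Feng and Zhuang, 2026; Teng et al., 2026).

Maitra, Melnykov and Lahiri (2012) asked for a p-value comparing $K$ with $K^*>K$ clusters that uses only the symmetry of each cluster. They fit $K$ groups, rotate the residuals at random and recompute the drop in the within-cluster sum of squares. Their simulations concentrate on overlapping clusters. Their consistency theorem, however, concerns the law of one resampled residual and requires a vanishing fraction of misassigned points, which overlap rules out. Two questions therefore remain. Is there a valid distribution-free p-value under overlap? If so, how much power does it lose to a statistician who knows the null distribution?

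The second question requires the exact limit of detection. For one Gaussian cluster against two, Verzelen and Arias-Castro (2017) found minimax rates, and Banks et al. (2018) found the constant for equal proportions when $p/n$ converges to a positive limit; see also El Alaoui and Jordan (2018). Hong et al. (2023) found the threshold of optimally weighted principal components under unequal noise levels. We know of no sharp boundary when the null hypothesis itself has several overlapping clusters, even Gaussian ones.

In this paper, we answer both questions for spherical clusters. Our p-value is valid without further assumptions. The power results assume $1\ll p\ll n$ and the local alternatives of Section 2.4, in which any number of normal scale mixture clusters break into subclusters. There the boundary is $\Lambda_n=1$, for the index $\Lambda_n$ in (4), and our test attains it. So ignorance of the centers, proportions and radial laws does not change even the constant.

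The validity argument combines sample splitting with Donoho's (1988) neighborhood method and the kernel distance of Gretton et al. (2012). The boundary comes from comparing the likelihood ratio with a spherical spin glass. In the scalar case its form is Talagrand's (2006) high-temperature condition, which also governs spiked tensors (Jagannath et al., 2020). We use Lindeberg's method as in Chatterjee (2006) and the interpolation of Guerra (2003) and Korada and Macris (2009). Restricting the overlap with the planted signal follows El Alaoui et al. (2020) and Huang and Sellke (2023). The versions needed here are proved in full.

Section 2 constructs the test and the index, and Section 3 evaluates the index in examples. Section 4 states the theorems and Section 5 discusses their limits. Proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Background and Preliminaries

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent. A law is *spherical* about $\mu$ if it is invariant under all isometries fixing $\mu$. For a Euclidean space $W$, let $\mathcal F_K(W)$ be the set of mixtures of at most $K$ spherical laws on $W$. The null hypothesis is $\mathcal F_K(\mathbb R^p)$. The orthogonal projection $\Pi_W$ onto a subspace maps it into $\mathcal F_K(W)$.

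We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix. An *$r$-frame* is a matrix with $r$ orthonormal columns, and $dU$ is the uniform probability on frames. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 2.2 Test Statistic and Reference Bound

Put
$$N=\Big\lfloor \tfrac n4\min\{1,\ (p/n)^{1/4}+p^{-1/2}\}\Big\rfloor .$$
Divide the data into a pilot sample of $N$ pairs, a search sample of size $n-3N$ and a test sample of size $N$. If $N=0$, the p-value is one.

For laws on $W$ with characteristic functions $\phi$ and $\phi'$, use the distance $\{\mathbb E|\phi(t)-\phi'(t)|^2\}^{1/2}$, where $t$ is standard normal on $W$. Let $T_W$ be the distance from the empirical law of the projected test sample to $\mathcal F_K(W)$. Thus the data are compared with every law obtainable by rotating residuals about $K$ centers, and no partition has to be correct. Set
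$$\hat\alpha(W)=\exp\{-(\sqrt N\,T_W-1)_+^2\}.$$

### 2.3 Choosing the Subspaces

Let $\mathcal D_r$ be the linear span of the products $w(y)h(x)$, where $w\in C_c^\infty(\mathbb R^{K-1}\times(0,\infty))$ and $h\in C_c^\infty(\mathbb R^r)$ satisfies $\mathbb Eh(G)=0$ and $\mathbb E\,Gh(G)=0$ for $G\sim N(0,I_r)$. Fix a sequence $\psi_j\in\mathcal D_{r_j}$, $j\ge1$, that contains a sup-norm dense subset of every $\mathcal D_r$.

1. From the pilot pairs $(X_i,X_i')$, form $D_i=X_i-X_i'$ and $\omega_i=(1+|D_i|^2/p)^{-1}$. Let $\hat\mu=\sum\omega_iX_i/\sum\omega_i$. Let $\hat S$ be spanned by the $K-1$ leading eigenvectors of $\hat\Sigma=N^{-1}\sum\omega_iD_iD_i^\top$.

2. Write $x-\hat\mu=(x_\parallel,x_\perp)$ in orthonormal coordinates for $\hat S\oplus\hat S^\perp$, and put $\hat R(x)=|x_\perp|/\sqrt{p-K+1}$. For each $j\le n$ with $K+r_j\le p$, draw an $r_j$-frame $U_j$ in $\hat S^\perp$ with density proportional to
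$$\exp\Big\{\sqrt{p/n}\sum_{i\in\text{search}}F_U(X_i)\Big\},\qquad F_U(x)=\psi_j\big(x_\parallel,\hat R(x),U^\top x_\perp/\hat R(x)\big).\tag{1}$$
Here $F_U=0$ when $\hat R=0$. Without using the test sample, choose a subspace $W_j$ of dimension $K+r_j$ containing $\hat S$ and the columns of $U_j$.

3. With $W_0=\mathbb R^p$, report
$$\hat\alpha_K=\min\Big\{1,\ \min_{j\ge0}\,(j+1)(j+2)\,\hat\alpha(W_j)\Big\}.$$

If $p\le K$, only $W_0$ is used.

### 2.4 The Alternatives and Their Index

To study power, we take identically distributed observations from
$$P_0:\ X=\mu_\zeta+RZ\qquad\text{or}\qquad P_V:\ X=\mu_\zeta+V\eta+RZ.\tag{2}$$
Here $\zeta\in\{1,\dots,K\}$ is the cluster, $R>0$ is a scale, and $Z\sim N(0,I_p)$ is independent of $(\zeta,R,\eta)$. The vector $\eta\in\mathbb R^r$ selects a subcluster, and the $r$-frame $V$ orients the subclusters. We impose the following conditions.

**(C.1)** $p\to\infty$ and $p/n\to0$.

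**(C.2)** The joint law of $(\zeta,R)$ and the distances $|\mu_k-\mu_l|>0$, $k\ne l$, do not depend on $n$. Each $\pi_k=\mathbb P(\zeta=k)$ is positive.

**(C.3)** Given $\zeta=k$, the vector $\eta$ is independent of $R$ and distributed as a mean-zero vector $\eta_k$ with at most $m$ values and $|\eta_k|\le\delta$. The numbers $r,m,\delta$ are fixed, $0<s^2:=\mathbb E|\eta|^2\to0$, and $\mathbb E\exp(b/R^2)<\infty$ for some $b>\delta^2$.

**(C.4)** Every subcenter $\mu_k+V\eta_k$ is at least as close to $\mu_k$ as to any other $\mu_l$.

The law of $R$ may differ between clusters, and no positive moment of $R$ is needed. Condition (C.4) is automatic if the columns of $V$ lie in $S^\perp$, where $S=\operatorname{span}\{\mu_k-\mu_l\}$.

Let $\tau_k=P_0(\zeta=k\mid R,X)$. In what follows, $(R,\tau_1,\dots,\tau_K)$ has its law under $P_0$, and $\eta_k,\eta_l'$ are independent of it and of each other. For $r\times r$ matrices with $\|M\|\le1$, define
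$$\xi_n(M)=\frac np\sum_{k,l}\mathbb E\Big[\tau_k\tau_l\big\{\exp(\eta_k^\top M\eta_l'/R^2)-1\big\}\Big].\tag{3}$$
The index is
$$\Lambda_n=\sup_{0\preceq Q\prec I,\ Q\ne0}\frac{\xi_n(Q)}{J(Q)},\qquad J(Q)=-\log\det(I-Q)-\operatorname{tr}Q.\tag{4}$$
Letting $Q\to0$ gives an index that involves only the covariances of the $\eta_k$:
$$\Lambda_n^\circ=\frac np\sup_{Q\succeq0,\ |Q|=1}\mathbb E\big[R^{-4}\operatorname{tr}(\Gamma Q\Gamma Q)\big]\le\Lambda_n,\qquad \Gamma=\sum_k\tau_k\,\mathbb E\eta_k\eta_k^\top .$$

## 3. ILLUSTRATIVE EXAMPLES

Suppose that only the first cluster divides, into fractions $\epsilon\le1/2$ and $1-\epsilon$ whose centers are $\Delta$ apart. Assume $v=\epsilon(1-\epsilon)\Delta^2\to0$ and $\Delta\to\Delta_0<\infty$. Then $\mathbb E\eta_1^j/v\to\Delta_0^{j-2}$ for $j\ge2$, so
$$\Lambda_n\sim\frac{nv^2}{p}\ \sup_{0<q<1}\frac{\sum_{j\ge2}\Delta_0^{2j-4}\,\mathbb E[\tau_1^2R^{-2j}]\,q^j/j!}{\sum_{j\ge2}q^j/j}.$$

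### 3.1 A Cluster That Splits

If $\Delta_0=0$, the boundary is
$$nv^2\,\mathbb E[\tau_1^2R^{-4}]=p .$$
For constant $R$, overlap enters only through $\mathbb E\tau_1^2\in[\pi_1^2,\pi_1]$. It therefore multiplies the required sample size by at most $1/\pi_1$.

At a given covariance, heavy tails help. A single multivariate $t_3$ cluster with identity covariance has $\mathbb ER^{-4}=15$. Detecting its split takes one fifteenth of the sample needed for a Gaussian cluster.

### 3.2 A Small Satellite

If $\Delta_0>0$, then $\epsilon\to0$. For Gaussian clusters with $R=\sigma$, put $a=\Delta_0^2/\sigma^2$. Then
$$\frac{\Lambda_n}{\Lambda_n^\circ}\to\sup_{0<q<1}\frac{e^{aq}-1-aq}{a^2\{-\log(1-q)-q\}}.$$
The coefficients of $q^j$ in the numerator and denominator have ratio $a^{j-2}/(j-1)!$. Hence the supremum is one for $a\le2$. For $a>2$ it is larger, since the fraction equals $1+(a-2)q/3+O(q^2)$.

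So covariances determine the boundary exactly when $\Delta_0\le\sqrt2\,\sigma$, for every $K$ and every overlap. At $\Delta_0=3\sigma$, the choice $q=0.95$ shows that the supremum exceeds 31.

## 4. VALIDITY AND CONSISTENCY RESULTS

### 4.1 Validity under Arbitrary Overlap

**Theorem 4.1.** (i) *Suppose that the $X_i$ are independent, and that each is a mixture of spherical laws about the same $K$ points. Then $\mathbb P(\hat\alpha_K\le\alpha)\le\alpha$ for all $n$, $p$ and $\alpha\in(0,1)$.*

(ii) *Let $p\ge2$ be fixed. Suppose that the data are a random sample from a fixed finite mixture of spherical laws that gives positive weight to more than $K$ distinct centers. Then $\mathbb P(\hat\alpha_K\le e^{-cn})\to1$ for some $c>0$.*

*Proof.* See Appendix A.

Part (i) covers both fixed and random labels. It makes $\hat K=\min\{K:\hat\alpha_K>\alpha\}$ a lower confidence bound for the number of clusters. With $\alpha=1/n$, this estimate is consistent in the setting of part (ii).

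### 4.2 The Boundary

**Theorem 4.2.** *Assume (C.1)–(C.4) and $\liminf\Lambda_n>1$. If $\log(1/\alpha_n)=o(\sqrt p)$, then $P_V^n(\hat\alpha_K\le\alpha_n)\to1$.*

*Proof.* See Appendices B and C.

Let $\bar P_n$ be the average of $P_V^n$ over uniformly distributed frames $V$ in $S^\perp$.

**Theorem 4.3.** *Assume (C.1)–(C.3).*

(i) *If $\limsup\Lambda_n<1$, then $P_0^n(A_n)\to0$ implies $\bar P_n(A_n)\to0$, for any events $A_n$.*

(ii) *If $\limsup\Lambda_n^\circ<1$, there are $c,C>0$ such that, for large $n$,*
$$|\mathbb E_{\bar P_n}T-\mathbb E_{P_0^n}T|\le C\,\operatorname{sd}_{P_0^n}(T)$$
*whenever $T$ is a sum of $P_0^n$-square-integrable terms, each depending on at most $cp$ observations.*

*Proof.* See Appendices B and D.

We comment on what these results mean together. Take level $\alpha_n=1/p$. Above the boundary, one test that is valid over all of $\mathcal F_K$ has power tending to one for every admissible orientation. Below it, the average power of every test tends to zero, even for a test built with knowledge of $P_0$ and of the laws of the $\eta_k$.

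Part (ii) is a low-degree bound in the sense of Brennan et al. (2021). When $\Lambda_n^\circ$ stays below one and $\Lambda_n$ stays above it, the subclusters are detectable. Yet they shift no U-statistic of order up to $cp$ by more than a bounded number of null standard deviations.

## 5. CONCLUSION

We have shown that spherical symmetry alone yields a valid p-value for the number of overlapping clusters. Under (C.1)–(C.4), it reaches the exact limit of detection.

The result has several limits. The p-value is conservative, and we give no efficient way to compute it. Theorem 4.3(ii) suggests that the difficulty is intrinsic when $\Lambda_n^\circ<1<\Lambda_n$. Our power results do not cover $p\gtrsim n$, the critical case $\Lambda_n\to1$, ellipsoidal clusters, or subclusters whose radial law differs from that of their parent. We also make no claim about the power of the original sum-of-squares bootstrap.

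## APPENDIX A: PROOF OF THEOREM 4.1

For (i), condition on everything except the test sample, so that $W$ is fixed. The average law $\bar F$ of the projected test observations belongs to $\mathcal F_K(W)$. So $T_W$ is at most the distance from their empirical law to $\bar F$. This distance has mean at most $N^{-1/2}$ and changes by at most $\sqrt2/N$ when one observation changes. McDiarmid's inequality gives
$$\mathbb P(\sqrt N\,T_W\ge1+x)\le e^{-x^2},\qquad x>0.$$
A union bound finishes the proof, since $\sum_{j\ge0}1/\{(j+1)(j+2)\}=1$.

Now let $\mathbb S$ be a sphere about the origin of $\mathbb R^d$, $d\ge2$, and write $e_m(t)=e^{it\cdot m}$. On $\mathbb S$, the characteristic function of a member of $\mathcal F_K$ has the form
$$\sum_{k\le K}c_k'e_{m_k'},\qquad |c_k'|\le1.\tag{A.1}$$

**Lemma A.1.** *Let the points $m_k$ be distinct.*

(a) *If polynomials $g_k$ satisfy $\sum g_ke_{m_k}=0$ on $\mathbb S$, then every $g_k$ vanishes on $\mathbb S$.*

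(b) *Suppose that sums (A.1) converge in $L^2(\mathbb S)$ to $\sum_{k\le K'}c_ke_{m_k}$, with all $c_k\neq0$. Then $K'\le K$. If $K'=K$, then $c_k'\to c_k$ and $m_k'\to m_k$ along a subsequence, after relabeling.*

*Proof.* (a) Take a plane through the origin on which the $m_k$ have distinct projections. Such planes are dense. Identify the plane with $\mathbb C$, denote the projections again by $m_k$, and write $t=\varrho z$ with $|z|=1$. The identity becomes
$$\sum_kL_k(z)\exp\{i\varrho(\bar m_kz+m_k/z)/2\}=0$$
for Laurent polynomials $L_k$. It extends to all $z\ne0$. Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(i\bar m_kz)$ are distinct. If some $L_k$ were nonzero, one term would dominate the rest. So all $L_k$ vanish.

(b) The inner product of $e_m$ and $e_{m'}$ tends to zero as $|m-m'|\to\infty$. Hence $e_m\to0$ weakly as $|m|\to\infty$. Pass to a subsequence on which each $c'_k$ converges and each $m_k'$ converges or tends to infinity. Take weak limits and apply (a). ∎

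Under the alternative in (ii), all coefficients $c_k$ are positive on every sufficiently small sphere. By (b), the characteristic function has positive distance from the sums (A.1) on each such sphere. Integrating over radii shows that the law has positive distance from $\mathcal F_K(\mathbb R^p)$. So $T_{W_0}$ has a positive limit in probability. Since $N\asymp n$, part (ii) follows. ∎

## APPENDIX B: THE LIMITING GAUSSIAN MODEL

### B.1 Notation

Project $\mu_\zeta+RZ$ onto an affine subspace of fixed dimension containing the centers, using coordinates in which the centers do not depend on $n$. Let $Y$ consist of this projection and $R$. Then $\tau_k$ is a function of $Y$.

Let $G,G'$ be jointly normal, each $N(0,I_r)$, with $\mathbb EGG'^\top=M$, and independent of $Y$. Put $[f,g]_M=\mathbb Ef(Y,G)g(Y,G')$ and $\|f\|_2^2=[f,f]_I$. Define
$$\ell_n(Y,x)=\sum_k\tau_k\,\mathbb E_{\eta_k}\exp\{\eta_k\cdot x/R-|\eta_k|^2/(2R^2)\}-1 .$$
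Then $\xi_n(M)=(n/p)[\ell_n,\ell_n]_M$, and the Hermite expansion gives
$$[\ell_n,\ell_n]_M=\sum_{j\ge2}\mathbb E\big[T_j\cdot M^{\otimes j}T_j\big],\qquad T_j=\frac{\sum_k\tau_k\,\mathbb E\eta_k^{\otimes j}}{\sqrt{j!}\,R^j}.\tag{B.1}$$
By (3), $\xi_n$ is convex and nonnegative. Taylor's formula in (3) also gives
$$[\ell_n,\ell_n]_M\le Cs^2\,\mathbb E|M\eta|^2.\tag{B.2}$$
Let $Q_1=(MM^\top)^{1/2}$ and $Q_2=(M^\top M)^{1/2}$. These have the same eigenvalues, and $M=Q_1^{1/2}OQ_2^{1/2}$ with $O$ orthogonal. Cauchy–Schwarz in (B.1) yields
$$\xi_n(M)\le\tfrac12\{\xi_n(Q_1)+\xi_n(Q_2)\}.\tag{B.3}$$

It suffices to prove Theorems 4.2 and 4.3 along a further subsequence of any given subsequence. We have $|\mathbb E\eta_k^{\otimes j}|\le Cs^2\delta^{j-2}$. We may therefore assume that all the tensors $s^{-2}\mathbb E\eta_k^{\otimes j}$ converge, and that
$$\lambda_n:=s^2\sqrt{n/p}\to\lambda\in[0,\infty].$$
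By (C.3) and dominated convergence, $\ell_n/s^2\to\ell$ in $L^2$. The function $\ell$ has no Hermite terms of order zero or one, and its term of order two is nonzero. Since $J(Q)\ge|Q|^2/2$, we get $\Lambda_n\asymp\Lambda_n^\circ\asymp\lambda_n^2$.

If $\lambda<\infty$, put $\xi(M)=\lambda^2[\ell,\ell]_M$. Then $|\xi_n(M)-\xi(M)|\le o(1)\|M\|^2$, so $\Lambda_n\to\Lambda:=\sup\xi/J$. The function $\xi$ is smooth and convex, has an expansion like (B.1), and satisfies (B.3).

We also use a standard formula (Eaton, 1989, Chapter 7). For fixed $r,r'$ and large $p$, an $r\times r'$ corner $M$ of a uniform orthogonal $p\times p$ matrix has density
$$c_p\det(I-MM^\top)^{(p-r-r'-1)/2}\quad\text{on }\|M\|<1,\qquad c_p\asymp p^{rr'/2}.\tag{B.4}$$

### B.2 Replacement by a Gaussian Field

**Lemma B.1.** *Assume (C.1). Let $\nu$ be a finite nonzero measure on frames, possibly depending on $n$. Let $f_1,\dots,f_n$ be independent copies of a centered continuous random function $f$ with*
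$$n\sup_U\mathbb Ef(U)^2=O(p),\qquad n\sup_U\mathbb E|f(U)|^3e^{2|f(U)|}=o(p).$$
*Let $H$ be a centered continuous Gaussian field whose covariance differs from that of $\sum f_i$ by at most $\epsilon p$, for a fixed $\epsilon$. Then*
$$\Big|\log\int e^{\sum f_i}d\nu-\mathbb E\log\int e^Hd\nu\Big|\le\epsilon p+o_P(p).$$

*Proof.* Let $\langle\cdot\rangle$ be an average over frames that is independent of $f$. For $t\in[0,1]$, the third derivative of $\log\langle e^{tf}\rangle$ is a third cumulant. Its absolute value is at most
$$8\langle|f|^3e^{|f|}\rangle\langle e^{|f|}\rangle\le8\langle|f|^3e^{2|f|}\rangle,$$
by Jensen's inequality and Chebyshev's association inequality. Thus
$$\mathbb E\log\langle e^f\rangle=\tfrac12\mathbb E\{\langle f^2\rangle-\langle f\rangle^2\}+o(p/n).$$
The same expansion holds for $H/\sqrt n$. Replace the $f_i$ one at a time by independent copies of $H/\sqrt n$. In total, the expected logarithm changes by at most $\epsilon p+o(p)$.

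Deleting $f_i$ changes the logarithm by at most $\langle|f_i|e^{|f_i|}\rangle$, for an average independent of $f_i$. The Efron–Stein inequality therefore bounds its variance by $O(p)$. ∎

### B.3 The Gaussian Integral

Suppose $\lambda<\infty$, and consider frames in a space of dimension $p-O(1)$. Let $H$ be centered Gaussian with covariance $p\,\xi(U^\top U')$. For a fixed frame $V$, put
$$\mathcal Z(A)=\int_{U^\top V\in A}\exp\{H(U)+p\,\xi(U^\top V)-\tfrac p2\xi(I)\}\,dU,$$
and write $\mathcal Z$ for the unrestricted integral.

**Lemma B.2.** (a) $\liminf p^{-1}\mathbb E\log\mathcal Z\ge\frac12\sup_{0\preceq Q\prec I}\{\xi(Q)-J(Q)\}$.

(b) *If $\Lambda<1$, every $M_0$ with $0<\|M_0\|\le1$ has a neighborhood $A$ with $\limsup p^{-1}\mathbb E\log\mathcal Z(A)<0$.*

*Proof.* Fix $0\preceq Q\prec I$ and put $B=\nabla\xi(Q)$. By (B.1), $\xi$ is invariant under transposition and increasing on positive semidefinite matrices. So $B$ is symmetric and positive semidefinite. By convexity, $g(M)=\xi(M)-\operatorname{tr}BM$ is smallest at $Q$.

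Let $\varphi(t)$ be $p^{-1}\mathbb E\log\mathcal Z(A)$ with $\xi(M)$ replaced throughout by $t\xi(M)+(1-t)\operatorname{tr}BM$. Gaussian integration by parts gives
$$\varphi'(t)=\mathbb E\big\langle g(U^\top V)-\tfrac12g(U^\top U')\big\rangle,\tag{B.5}$$
where $U,U'$ are independent draws from the normalized integrand.

At $t=0$ the field is $\sqrt p\operatorname{tr}(B^{1/2}U^\top\mathbf G)$, with $\mathbf G$ a standard Gaussian matrix. Up to an error that is $o(1)$ in mean norm, $\mathbf G/\sqrt p$ is a frame orthogonal to $V$. Apply Laplace's method to (B.4) with $r'=2r$. When $A$ is a closed ball or there is no restriction, this gives
$$\varphi(0)\to\sup_{M\in A,\,M'}\Big\{\operatorname{tr}BM+\operatorname{tr}B^{1/2}M'+\tfrac12\log\det(I-MM^\top-M'M'^\top)\Big\}-\tfrac12\operatorname{tr}B,\tag{B.6}$$
where $MM^\top+M'M'^\top\prec I$.

(a) Without the restriction, the normalized integrand is the posterior of a uniform $V$ in a Gaussian shift experiment. So $U^\top V$ and $U^\top U'$ have the same law, and (B.5) gives $\varphi'\ge g(Q)/2$. In (B.6), choose $M=B(I+B)^{-1}$ and $M'=B^{1/2}(I+B)^{-1}$. Then
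$$2\liminf\varphi(1)\ge\xi(Q)+\operatorname{tr}B(I-Q)-\log\det(I+B)\ge\xi(Q)-J(Q).$$
The last step is $\log\det E\le\operatorname{tr}E-r$ for $E=(I-Q)^{1/2}(I+B)(I-Q)^{1/2}$.

(b) First let $\|M_0\|<1$, and take $Q=Q_1=(M_0M_0^\top)^{1/2}$. Cauchy–Schwarz and the concavity of $\log\det$ give
$$2\operatorname{tr}B^{1/2}M'\le\operatorname{tr}B(I-Q)+\operatorname{tr}(I-Q)^{-1}M'M'^\top,$$
$$\log\det(I-Q^2-M'M'^\top)\le-J(Q)-\operatorname{tr}(I-Q)^{-1}M'M'^\top .$$
Hence, as $A$ shrinks to $M_0$, the limit of (B.6) is at most $\operatorname{tr}BM_0-\frac12\operatorname{tr}BQ-\frac12J(Q)$. Also $\varphi'\le\sup_Ag-g(Q)/2$. Adding these, the resulting bound on $\limsup\varphi(1)$ tends to at most
$$\xi(M_0)-\tfrac12\xi(Q_1)-\tfrac12J(Q_1)\le\tfrac12\{\xi(Q_2)-J(Q_2)\}<0,$$
by (B.3). If $\|M_0\|=1$, take $Q=0$. Then $\varphi'$ is bounded, while (B.6) tends to $-\infty$ as $A$ shrinks. ∎

## APPENDIX C: PROOF OF THEOREM 4.2

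Since $\liminf\Lambda_n>1$, we have $s^2\ge c\sqrt{p/n}$. Put $\beta=s^2+\sqrt{p/N}$. The choice of $N$ gives
$$N=o(n),\qquad Ns^4\ge c\sqrt p,\qquad \beta^2+\beta p^{-1/2}=o(s^2).\tag{C.a}$$

### C.1 The Pilot Sample

**Lemma C.1.** *For every $k$, $|\mu_k-\hat\mu|=O_P(1)$ and $|\Pi_{\hat S^\perp}(\mu_k-\hat\mu)|=O_P(\beta)$.*

*Proof.* Given the latent variables of a pair, $D=a+\rho Z$ with $|a|\le C$ and $\rho^2=R^2+R'^2$. Let $u$ be a unit vector. If $|Z|\ge\sqrt p/2$, then $\rho\sqrt\omega\le C$, so $\sqrt\omega\,|u\cdot D|\le C(1+|u\cdot Z|)$. The opposite event has probability at most $e^{-cp}$, and always $\sqrt\omega\,|D|\le\sqrt p$. Thus $\sqrt\omega D$ is uniformly sub-Gaussian.

Gaussian regression gives $X-\mu_1=a'+\theta D+\rho'Z'$, with $|a'|\le C$, $0\le\theta\le1$, $\rho'\le\rho$, and $Z'$ standard normal and independent of $D$. Since $\mathbb E\omega\rho^2\le p/(p-2)$, we obtain $\mathbb E\{\omega\,u\cdot(X-\mu_1)\}^2\le C$. These bounds hold under both laws in (2).

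Under $P_0$, the law of a pair is invariant under isometries that fix $\mu_1+S$ pointwise. Hence $\mathbb E_0\,\omega(X-\mu_1)$ is a bounded vector in $S$. Likewise, $\mathbb E_0\hat\Sigma$ is a multiple of $I$ plus a matrix $\Sigma_S$ supported on $S$. For unit $u\in S$, dominated convergence gives
$$u^\top\Sigma_Su=\mathbb E\frac{\{u\cdot(\mu_\zeta-\mu_{\zeta'})\}^2}{1+R^2+R'^2}+o(1)\ge c .$$

Revealing $(\zeta,R)$ can only increase the $\chi^2$ divergence, so (C.3) gives
$$\chi^2(P_V,P_0)\le\mathbb E\exp(\eta_\zeta\cdot\eta_\zeta'/R^2)-1=O(s^4).$$
By Cauchy–Schwarz, passing to $P_V$ changes the two expectations above by $O(s^2)$, in Euclidean and operator norm respectively. Their sampling errors are $O_P(\sqrt{p/N})$. For the matrix, this is the second-moment matrix bound for $N\ge p$ independent sub-Gaussian vectors (Vershynin, 2010, Remark 5.40). Finally $\mathbb E\omega\ge c$, and the Davis–Kahan theorem completes the proof. ∎

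### C.2 The Test Sample

**Lemma C.2.** *Let $W$ run through nonrandom subspaces of fixed dimension $d>r$, with $\Pi_{W^\perp}(\mu_k-\mu_l)\to0$ for all $k,l$. Suppose that*
$$\mathbb E|\Pi_WV\eta|^2\ge cs^2.\tag{C.b}$$
*Then, for large $n$, the projection of $P_V$ has distance at least $c's^2$ from $\mathcal F_K(W)$, for some $c'>0$.*

*Proof.* Identify $W$ with $\mathbb R^d$. By Fatou's lemma over radii, it suffices to show that on each sphere $\mathbb S$ the distance to the sums (A.1), divided by $s^2$, has positive lower limit. Suppose instead that it tends to zero along a subsequence.

After a translation, we may assume that the projected centers $m_k^n$ converge to distinct points $m_k$. Let $\theta_k=\Pi_WV\eta_k$. On $\mathbb S$, the characteristic function is
$$\sum_kc_ke_{m_k^n}(t)\,\mathbb Ee^{it\cdot\theta_k},\qquad c_k=\mathbb E[1_{\{\zeta=k\}}e^{-|t|^2R^2/2}]>0.$$
Pass to a subsequence on which all atoms of the $\theta_k$ converge, and separate those that tend to zero. Along a further subsequence, uniformly on $\mathbb S$,
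$$\frac{\mathbb Ee^{it\cdot\theta_k}-1}{s^2}\to\Psi_k(t)=-\tfrac12t^\top A_kt+\sum_xw_{kx}(e^{it\cdot x}-1-it\cdot x).$$
Here $A_k\succeq0$ has rank at most $r$, the sum has finitely many terms, $x\ne0$, and $w_{kx}\ge0$. By (C.b), not all the $A_k$ and $w_{kx}$ vanish. Condition (C.4) gives $2x\cdot(m_l-m_k)\le|m_l-m_k|^2$, so no point $m_k+x$ is a center.

By Lemma A.1(b), the approximating sums have $c_k'\to c_k$ and $m_k'\to m_k$. Divide the approximation by
$$\max\Big\{s^2,\ \sum_k\big(|c_k'-c_k|+|m_k'-m_k^n|\big)\Big\}$$
and pass to a limit. We get
$$\sum_k(a_k+ib_k\cdot t)\,e_{m_k}=\vartheta\sum_kc_k\Psi_ke_{m_k}\quad\text{on }\mathbb S,$$
where not all of $a_k,b_k,\vartheta$ vanish. Lemma A.1(a) first forces $\vartheta>0$. It then forces every $w_{kx}=0$, since the exponentials $e_{m_k+x}$ occur only with nonnegative coefficients. Finally, it makes each $t^\top A_kt$ affine on $\mathbb S$, hence constant by evenness. So $A_k$ is a multiple of $I_d$ with rank at most $r<d$, and $A_k=0$. This is a contradiction. ∎

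### C.3 The Search Sample

We show that, for some fixed $j$ with $r_j=r$, the subspace $W_j$ satisfies (C.b) with probability tending to one. This suffices. Indeed, Lemmas C.1 and C.2 then give $\sqrt N\,T_{W_j}\ge c'\sqrt Ns^2-O_P(1)$. By (C.a), $\hat\alpha_K\le e^{-c\sqrt p}$ with probability tending to one.

By Lemma C.1, we may condition on a nonrandom sequence of pilot estimates satisfying its bounds with a fixed constant. Take $\hat\mu=0$ and write $\mu_k=(a_k,b_k)$, with $|b_k|\le C\beta$. Along a subsequence, the $a_k$ converge to a configuration congruent to the centers. We use this configuration to define $Y$.

If $\mathbb E|\Pi_{\hat S}V\eta|^2\ge cs^2$, then (C.b) holds because $W_j\supset\hat S$. So assume that this expectation is $o(s^2)$. Let $V'$ be a frame in $\hat S^\perp$ from the polar decomposition of $\Pi_{\hat S^\perp}V$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$,
$$\mathbb E|(V-V')\eta|^2\le2\,\mathbb E|\Pi_{\hat S}V\eta|^2=o(s^2).\tag{C.c}$$

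Fix $\psi=\psi_j\in\mathcal D_r$, and put $M=U^\top V'$. We claim that, uniformly in $U$ and $U'$,
$$\mathbb EF_U(X)=\kappa_n+s^2[\psi,\ell]_M+o(s^2),\qquad \operatorname{Cov}\{F_U(X),F_{U'}(X)\}=[\psi,\psi]_{U^\top U'}+o(1),\tag{C.d}$$
where $\kappa_n$ does not depend on $U$.

To prove this, note that $F_U$ is a fixed smooth, compactly supported function of $(x_\parallel,\hat R,U^\top x_\perp)$. On its support, the derivatives of $\hat R$ of orders one to three are $O(p^{-1/2})$. So the derivatives of $F_U$ up to order three are uniformly bounded. Up to $O(p^{-1/2})$, they can be computed with $\hat R$ held constant.

Put $X^0=(a_\zeta,0)+RZ$. Taylor's formula, (C.c) and $\mathbb E[\eta\mid\zeta,X^0]=0$ give
$$\mathbb EF_U(X)=\mathbb EF_U(X^0+V'\eta)+\mathbb E[\nabla F_U(X^0)\cdot(0,b_\zeta)]+O(\beta^2)+o(s^2).$$

The vector $X^0_\perp/\hat R(X^0)$ is uniform on its sphere and independent of $(\zeta,X_\parallel^0,\hat R(X^0))$. Its projection by $U^\top$ can be coupled to $G$ with mean error $O(p^{-1/2})$. Also $\mathbb E\nabla_x\psi(y,G)=\mathbb E\,G\psi(y,G)=0$. The gradient term is therefore $O(\beta p^{-1/2})$, which is negligible by (C.a).

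By rotation invariance, $\kappa_n=\mathbb EF_U(X^0)$ does not depend on $U$. Moreover,
$$\mathbb EF_U(X^0+V'\eta)-\kappa_n=\mathbb E\int_0^1(1-t)\,\nabla^2F_U(X^0+tV'\eta)[V'\eta,V'\eta]\,dt .$$
In the integrand, $\hat R\to R$ in probability, uniformly for $|t\eta|\le\delta$. Since $\eta$ is independent of $(R,Z)$ given $\zeta$, uniform continuity shows that the right side equals
$$\mathbb E\psi(Y,G+M\eta/R)-\mathbb E\psi(Y,G)+o(s^2)=[\psi,\ell_n]_M+o(s^2).$$
This proves the first part of (C.d). For the second, $F_U(X)-\psi(Y,U^\top Z_\perp)\to0$ in $L^2$, uniformly in $U$.

Apart from a constant, the exponent in (1) thus has mean $p\lambda_n\{[\psi,\ell]_M+o(1)\}$ and covariance $p\{[\psi,\psi]_{U^\top U'}+o(1)\}$. Its summands are $O(\sqrt{p/n})$. So Lemma B.1 applies, with the mean absorbed into $\nu$. The $\psi_j\in\mathcal D_r$ are dense among the $L^2$ functions with no Hermite terms of order zero or one. There are two cases.

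*Case $\lambda<\infty$.* Here $\Lambda>1$, so $\gamma=\frac12\sup(\xi-J)>0$. Choose $\psi$ with $\|\psi-\lambda\ell\|_2\le\epsilon$. After removing the constant, Lemmas B.1 and B.2(a) show that the logarithm of the integral of (1) is at least
$$p\{\xi(I)/2+\gamma-C\epsilon-o_P(1)\}.$$
On $\{\xi(M)\le\gamma/2\}$, Lemma B.1 and Jensen's inequality bound the same logarithm above by
$$p\{\xi(I)/2+\gamma/2+C\epsilon+o_P(1)\}.$$
For small $\epsilon$, the sampled frame therefore has $\xi(M)>\gamma/2$ with probability tending to one.

*Case $\lambda=\infty$.* Choose $\psi$ with $\|\psi-\ell\|_2\le\|\ell\|_2/10$. By Lemma B.1 with $H=0$, the random part changes each log integral by $O_P(p)$. By (B.4), the set $\{[\ell,\ell]_M\ge\frac34\|\ell\|_2^2\}$ has measure at least $e^{-Cp}$. The mean on this set exceeds the mean on $\{[\ell,\ell]_M\le\frac12\|\ell\|_2^2\}$ by at least $cp\lambda_n$. So the sampled frame avoids the latter set with probability tending to one.

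In both cases $[\ell,\ell]_M\ge c$ with probability tending to one. Then (B.2) gives $\mathbb E_\eta|U_j^\top V'\eta|^2\ge cs^2$. Together with (C.c), this proves (C.b). ∎

## APPENDIX D: PROOF OF THEOREM 4.3

In both parts $\lambda<\infty$. Reveal the scales $R_i$, which can only help a test. The data are then equivalent to $(Y_i,G_i)$, where $Y_i$ is formed on $\mu_1+S$ and $G_i=\Pi_{S^\perp}(X_i-\mu_1)/R_i$. Under $P_0$, $G_i$ is standard normal and independent of $Y_i$. The likelihood ratio of $\bar P_n$ is
$$L=\int\prod_{i=1}^n\{1+\ell_n(Y_i,U^\top G_i)\}\,dU .$$

**Part (i).** We have $\bar P_n(A_n)\le\bar P_n(L>C)+CP_0^n(A_n)$, so it suffices to show that $L$ is tight under $\bar P_n$. By rotation invariance, we may fix the true frame $V$. Put $M=U^\top V$, and split the integral at $\|M\|=\epsilon$.

*Small overlaps.* Under $P_V^n$, the product has expectation $\{1+(p/n)\xi_n(M)\}^n\le e^{p\xi_n(M)}$. For $\|M\|\le\epsilon$, (B.3) gives
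$$\xi_n(M)\le\Lambda_nJ(Q_1)\le\frac{\Lambda_n|M|^2}{2(1-\epsilon)}.$$
By (B.4), the density of $M$ is at most $Cp^{r^2/2}e^{-(p-C)|M|^2/2}$. Choose $\epsilon<1-\Lambda$. Then this part of $L$ has bounded expectation.

*Large overlaps.* Fix $R_0>0$, and put
$$\varepsilon_0=\mathbb E[R^{-4}e^{\delta^2/R^2};\,R<R_0],$$
which tends to zero with $R_0$. The event $\{R<R_0\}$ contributes at most $C\varepsilon_0$ to $\xi_n$.

Condition on which observations have $R_i<R_0$, and on all the other observations. With probability tending to one, there are at most $2n\mathbb P(R<R_0)$ of the former. The conditional expectation of the product of their factors is then at most $e^{C\varepsilon_0p}$, uniformly in $U$. By Markov's inequality, these factors multiply the integral by at most $O_P(e^{C\varepsilon_0p})$.

For $R\ge R_0$ and large $n$, Taylor's formula and Jensen's inequality give
$$|\ell_n(Y,x)|\le C's^2(1+|x|^2)e^{\delta|x|/R_0},\qquad 1+\ell_n\ge\tfrac12,$$
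where $C'$ depends on $R_0$. Let $f(U)=1_{\{R\ge R_0\}}\log\{1+\ell_n(Y,U^\top G_1)\}$. Expand the logarithm and use the density $1+\ell_n(Y,V^\top G_1)$ of $P_V$. Since $ns^6=o(p)$, we find uniformly in $U,U'$ that
$$\frac np\,\mathbb E_Vf(U)=\xi(M)-\tfrac12\xi(I)+O(\varepsilon_0)+o(1),$$
$$\frac np\operatorname{Cov}_V\{f(U),f(U')\}=\xi(U^\top U')+O(\varepsilon_0)+o(1).$$
The constants in $O(\varepsilon_0)$ do not depend on $R_0$. The bounds on $\ell_n$ also verify the moment conditions of Lemma B.1 for $f-\mathbb E_Vf$.

Cover the compact set $\{\epsilon\le\|M\|\le1\}$ by finitely many neighborhoods from Lemma B.2(b), and apply Lemma B.1 on each. The large-overlap part of $L$ is then at most
$$\exp[p\{-c+C\varepsilon_0+o_P(1)\}],$$
with $c$ and $C$ independent of $R_0$. For small $R_0$, this tends to zero in probability. Hence $L$ is tight.

**Part (ii).** Project $L$ in $L^2(P_0^n)$ onto sums of functions of at most $h\ge1$ observations. By the Hoeffding decomposition, the projection has squared norm
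$$\mathbb E\sum_{j\le h}\binom nj\Big\{\frac pn\xi_n(M)\Big\}^j\le\mathbb E\sum_{j\le h}\frac{\{p\,\xi_n(M)\}^j}{j!},$$
where $M$ is the overlap of two independent uniform frames.

On $\|M\|\le\epsilon$, (B.1) and (B.3) give $\xi_n(M)\le(\Lambda_n^\circ+C\epsilon)|M|^2/2$. For small $\epsilon$, this region contributes $O(1)$, as in part (i). Its complement has probability at most $e^{-c'p}$. There the sum is at most $(Cp/h)^h$ for $h\le p$. This is at most $e^{c'p}$ when $h=\lfloor cp\rfloor$ with $c$ small. So the projection has bounded norm, and Cauchy–Schwarz proves the claim. ∎

## REFERENCES

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018), "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, 64.

Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. (2021), "Statistical query algorithms and low-degree tests are almost equivalent," *Conference on Learning Theory*.

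Chakravarti, P., Balakrishnan, S., and Wasserman, L. (2019), "Gaussian mixture clustering using relative tests of fit," arXiv:1910.02566.

Chatterjee, S. (2006), "A generalization of the Lindeberg principle," *Annals of Probability*, 34.

Donoho, D. L. (1988), "One-sided inference about functionals of a density," *Annals of Statistics*, 16.

Eaton, M. L. (1989), *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics.

El Alaoui, A. and Jordan, M. I. (2018), "Detection limits in the high-dimensional spiked rectangular model," *Conference on Learning Theory*.

El Alaoui, A., Krzakala, F., and Jordan, M. I. (2020), "Fundamental limits of detection in the spiked Wigner model," *Annals of Statistics*, 48.

Feng, L. and Zhuang, D. (2026), "Semiparametric elliptical mixture clustering for high-dimensional data," arXiv:2605.08995.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012), "A kernel two-sample test," *Journal of Machine Learning Research*, 13.

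Guerra, F. (2003), "Broken replica symmetry bounds in the mean field spin glass model," *Communications in Mathematical Physics*, 233.

Hong, D., Yang, F., Fessler, J., and Balzano, L. (2023), "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM Journal on Mathematics of Data Science*, 5.

Huang, B. and Sellke, M. (2023), "A constructive proof of the spherical Parisi formula," arXiv:2311.15495.

Jagannath, A., Lopatto, P., and Miolane, L. (2020), "Statistical thresholds for tensor PCA," *Annals of Applied Probability*, 30.

Korada, S. B. and Macris, N. (2009), "Exact solution of the gauge symmetric p-spin glass model on a complete graph," *Journal of Statistical Physics*, 136.

Liu, Y., Hayes, D. N., Nobel, A., and Marron, J. S. (2008), "Statistical significance of clustering for high-dimension, low-sample size data," *Journal of the American Statistical Association*, 103.

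Maitra, R., Melnykov, V., and Lahiri, S. N. (2012), "Bootstrapping for significance of compact clusters in multidimensional datasets," *Journal of the American Statistical Association*, 107.

McLachlan, G. J. (1987), "On bootstrapping the likelihood ratio test statistic for the number of components in a normal mixture," *Applied Statistics*, 36.

Nguyen, H. D., Fryer, D., and McLachlan, G. J. (2021), "Order selection with confidence for finite mixture models," arXiv:2103.10640.

Talagrand, M. (2006), "Free energy of the spherical mean field model," *Probability Theory and Related Fields*, 134.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., Huang, M.-Y., and Lim, A. (2026), "Unsupervised learning under a general semiparametric clusterwise elliptical distribution," arXiv:2604.07917.

Vershynin, R. (2010), "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

Verzelen, N. and Arias-Castro, E. (2017), "Detection and feature selection in sparse mixture models," *Annals of Statistics*, 45.

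Vogt, M. and Schmid, M. (2017), "Clustering with statistical error control," arXiv:1702.02643.
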